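\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={32pc,52pc}]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Steering an integrator with unknown gain to a goal:\\ sequential tests and unbounded optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

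\begin{document}
\maketitle

\begin{abstract}
We study Bayesian control of the scalar system $\rd Y=\lambda u\,\rd t+\rd W$, where the gain $\lambda$ is bounded and unobserved. The controller wants the path of $Y$ to lie in a given set, and the energy $\int u^2\rd t$ is either limited by a budget or charged at a fixed price. For every prior and every set, the strong and weak values equal the least risk of a sequential test for a zero gain, whose level is the uncontrolled probability of the set. Under a budget, this gives the value and an optimal weak control in closed form. If, in addition, the task is to end or to stay in an interval, an optimal control exists in the strong formulation if and only if the sign of the gain is known. Otherwise every optimal weak control passes through poles with positive probability, and near them the time spent above level $n$ decays like $n^{-3}$. For priced energy and the same tasks, we prove the first alternative for priors of one sign, and the second for symmetric priors unless doing nothing is optimal.
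\end{abstract}

\section{Introduction}

A controller who does not know how a system responds has to use the same input to steer it and to learn about it. This is Feldbaum's dual control problem \cite{Fel}. Dynamic programming characterizes its value, but optimal controls are known in very few cases, even for an integrator with unknown gain.

Cohen, Knochenhauer and Merkel \cite{CKM} describe the learning by two information states $\Upsilon$ and $\Gamma$, and illustrate their theory on a robot whose motor has unknown efficacy. In this example $\Gamma$ has two roles: it is the clock of the filter, and it is the energy for which the controller pays. The robot therefore buys observations just as a sequential statistician does. We ask \emph{whether steering the robot is the same problem as testing whether its motor works}. When performance is measured by a probability of success, the answer is yes.

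\subsection{Problem description}

The state satisfies
\begin{equation}\label{eq:state}
 \rd Y_t=\lambda u_t\,\rd t+\rd W_t,\qquad Y_0=0,\qquad t\in[0,T],
\end{equation}
where $\lambda$ is bounded with prior $\mu$ and only $Y$ is observed. Given a set of paths $A$, the \emph{goal}, we minimize
\[
 \cJ(u)=\P(Y\notin A)+\E[c(\Gamma_T)],\qquad \Gamma_t=\int_0^tu_s^2\,\rd s .
\]
The function $c$ expresses either a budget $\Gamma_T\le\bar\gamma$ or a price $c(\gamma)=\rho\gamma$. As in the feedback laws of the robot example, $u$ may take any real value.

Let $\alpha$ be the probability of $A$ without control. Every control gives a test of level at most $\alpha$: declare that the motor works if the goal is met. Our first result, Theorem~\ref{th:value}, is a converse. Every sequential test of level $\alpha$ can be reproduced, up to an arbitrarily small loss, by an admissible control for any goal of probability $\alpha$. Sample size becomes energy and power becomes the probability of success. In particular, \emph{the value depends on the goal and the horizon only through $\alpha$}. Under a budget it is explicit for every prior. For a symmetric prior, the best probability of success is
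\begin{equation}\label{eq:sym}
 \int\Bigl[\Phi\bigl(\Phi^{-1}(\tfrac\alpha2)+\ell\sqrt{\bar\gamma}\bigr)
 +\Phi\bigl(\Phi^{-1}(\tfrac\alpha2)-\ell\sqrt{\bar\gamma}\bigr)\Bigr]\mu(\rd\ell).
\end{equation}

We then determine the optimal controls, for all priors under a budget and for one-signed or symmetric priors under a price (Theorem~\ref{th:feedback}). The optimal feedback is a quotient. Its numerator depends on the goal, and its denominator is the sensitivity of the optimal test to a new observation. If the sign of $\lambda$ is unknown, the test is two-sided and the denominator has a zero. Theorem~\ref{th:dichotomy} draws the consequences for the goals of ending or staying in an interval. The controller then reverses its guess of the sign by passing \emph{through infinity}, the integral $\int|u|^3\rd t$ diverges with positive probability, and \emph{no optimal control exists in the strong formulation}, unless $u=0$ is optimal. If the sign is known, a strong optimal control exists.

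The method uses that the state cost takes only two values. It does not solve the problem with expected quadratic state cost treated numerically in \cite{CKM}.

\subsection{Related literature}

Our strong and weak formulations follow \cite{CKM}, where the control set is compact and the value is studied through viscosity solutions; see \cite{CKW} for non-separable drifts. The closest explicit solutions are those of Bene\v{s}, Karatzas and Rishel \cite{BKR} and Karatzas and Ocone \cite{KO92,KO93}. They treat \eqref{eq:state} with bounded controls, no control cost and special priors, and find bang-bang laws that cannot be realized in the observation filtration. The obstruction in Theorem~\ref{th:dichotomy} is of the same Tanaka type. The discrete-time integrator with unknown gain was studied numerically in \cite{AH}, and Rantzer \cite{Ran} has solved minimax dual control problems explicitly. We know of no earlier exact solution of a Bayesian control problem for \eqref{eq:state} with an arbitrary prior. The poles have a precursor in Keller and Rady \cite{KR}. In their two-state model with bounded actions, the optimal action can jump between its extreme values at the belief where the myopic action is uninformative.

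Several of our tools are borrowed. The time change by $\Gamma$ is familiar from sequential estimation with controlled observations, e.g.\ \cite{EK}. In this clock, \eqref{eq:state} becomes the wealth equation of an investor who holds $1/u$ shares of a stock with unknown drift. For such equations, where the control does not affect the observations, goal problems were solved in \cite{Kul,Kar,FL}, in the latter two by the Neyman--Pearson lemma. The function $h$ in \eqref{eq:h} is the optimal wealth in that setting. For a known gain, our priced value is a case of the Bou\'e--Dupuis formula \cite{BD}, and our budget value is the Gaussian isoperimetric bound. Running two conditional probability martingales on one Dambis--Dubins--Schwarz (DDS) Brownian motion is an idea used by Eldan \cite{Eld} for Gaussian noise stability. Bayes tests of zero drift against a mixture were studied by Lerche \cite{Ler}.

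Section~\ref{sec:problem} sets up the control problem and Section~\ref{sec:test} proves the equivalence with testing. Sections~\ref{sec:weak} and~\ref{sec:strong} treat optimal controls in the weak and strong formulation, and Section~\ref{sec:robot} returns to the robot. The appendix contains an approximation argument and the analysis of a stopping problem.

\subsection*{Notation}

We write $\W$ for Wiener measure on $C([0,T])$ and $\Phi$ for the standard normal distribution function. For time changes and local times we refer to \cite[Chapters V and VI]{RY}.

\section{The control problem}\label{sec:problem}

Let $W$ be a Brownian motion and $\lambda$ an independent real random variable with law $\mu$.

\begin{assumption}\label{as:basic}
We have $|\lambda|\le K$ and $\mu\ne\delta_0$. The goal $A\subset C([0,T])$ is Borel, with $\alpha:=\W(A)\in(0,1)$. The energy cost is $c(\gamma)=\infty\cdot\one_{\{\gamma>\bar\gamma\}}$ with $\bar\gamma>0$ (\emph{budget}), or $c(\gamma)=\rho\gamma$ with $\rho>0$ (\emph{price}).
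\end{assumption}

This assumption holds throughout. In the excluded cases $\mu=\delta_0$ and $\alpha\in\{0,1\}$, no control changes the probability of $A$. We say that \emph{the sign is known} if $\mu$ is carried by $[0,\infty)$ or by $(-\infty,0]$. Replacing $(\lambda,u)$ by $(-\lambda,-u)$, we then always assume the former.

\begin{definition}
The set $\cA$ of admissible controls consists of the real-valued processes $u$ with $\Gamma_T<\infty$ a.s.\ that are progressive both for the completed filtration of $(\lambda,W)$ and for the completed filtration of the solution $Y$ of \eqref{eq:state}. The strong value is $v:=\inf_{u\in\cA}\cJ(u)$.
\end{definition}

The filter is expressed through $\Gamma$, the process $\Upsilon_t:=\int_0^tu_s\rd Y_s$, and the functions
\[
 F(z,\gamma):=\int e^{\ell z-\ell^2\gamma/2}\mu(\rd\ell),\qquad G:=\partial_zF/F,\qquad (z,\gamma)\in\R^2 .
\]
Here $\partial_\gamma F+\frac12\partial_{zz}F=0$, and $G$ is Lipschitz with $|G|\le K$.

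\begin{definition}
A weak control consists of a filtered probability space satisfying the usual conditions, a Brownian motion $V$, a progressive process $u$ with $\Gamma_T<\infty$ a.s., and continuous adapted processes $Y,\Upsilon$ starting at zero such that
\[
 \rd Y_t=G(\Upsilon_t,\Gamma_t)u_t\,\rd t+\rd V_t,\qquad \rd\Upsilon_t=u_t\,\rd Y_t .
\]
The infimum of $\cJ$ over weak controls is denoted by $v^{weak}$.
\end{definition}

Every $u\in\cA$ defines a weak control in its observation filtration, with $V$ the innovations process. This is the Bayes formula of \cite[Section 3]{CKM}, localized at the times when $\Gamma$ reaches $n$. Hence $v^{weak}\le v$.

On Wiener space, with canonical process $Y$, we introduce the \emph{goal martingale}
\begin{equation}\label{eq:M}
 M_t:=\W(A\mid Y_s,\,s\le t)=\alpha+\int_0^t\zeta_s\,\rd Y_s,\qquad M_T=\one_A(Y).
\end{equation}
Under a weak control the drift of $Y$ is a.s.\ square integrable, so the law of $Y$ is absolutely continuous with respect to $\W$ \cite[Theorem 7.4]{LS}. Thus \eqref{eq:M} remains valid along the controlled path, with $M$ and $\zeta$ the same functionals of $Y$. We also write $Z_t:=F(\Upsilon_t,\Gamma_t)$.

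\section{Transformation to a sequential testing problem}\label{sec:test}

A statistician observes a process $(\xi_\gamma)_{\gamma\ge0}$. Under the null hypothesis $\sQ$ it is a Brownian motion. Under the alternative $\sP$ it has an additional constant drift with law $\mu$. The likelihood ratio is $\Lambda_\gamma:=F(\xi_\gamma,\gamma)$, and under $\sP$
\begin{equation}\label{eq:xi}
 \rd\xi_\gamma=G(\xi_\gamma,\gamma)\,\rd\gamma+\rd B_\gamma
\end{equation}
for a Brownian motion $B$. Let $\cG$ be the right-continuous filtration generated by $\xi$ and an independent uniform variable $U$ that is known at time zero.

\begin{definition}
A test is a stopping time $\sigma$ together with an event $D\in\cG_\sigma$, $D\subset\{\sigma<\infty\}$, on which the null is rejected. Its level is $\sQ(D)$ and its risk is $\sP(D^c)+\E^\sP[c(\sigma)]$. We write $R(\alpha)$ for the infimum of the risk over tests of level $\alpha$.
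\end{definition}

For $\eta\ge0$ consider the optimal stopping problem
\begin{equation}\label{eq:stop}
 r(\eta):=\inf_\sigma\E^\sP\bigl[c(\sigma)+\min(1,\eta/\Lambda_\sigma)\bigr].
\end{equation}
As for any Markovian stopping problem, the value is the same in every filtration in which $B$ is a Brownian motion. Since $\sQ(D)=\E^\sP[\one_D/\Lambda_\sigma]$, we have $r(\eta)=\inf_{\alpha'\in[0,1]}\{R(\alpha')+\eta\alpha'\}$. By randomization, $R$ is convex. It is nonincreasing because $R\ge0=R(1)$. Taking a subgradient $-\eta$ at $\alpha$ gives
\begin{equation}\label{eq:dual}
 R(\alpha)=\max_{\eta\ge0}\{r(\eta)-\eta\alpha\}.
\end{equation}

\subsection{From controls to tests}

Take a weak control with filtration $\cF$. By the DDS theorem, $\int_0^tu\,\rd V=B_{\Gamma_t}$, where $B$ is a Brownian motion in a time-changed and possibly enlarged filtration, which we again call $\cG$. Each $\Gamma_t$ is a $\cG$-stopping time and $\cF_t\subset\cG_{\Gamma_t}$. Let $\xi$ solve \eqref{eq:xi} for this $B$. Gronwall's lemma gives
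\begin{equation}\label{eq:clock}
 \Upsilon_t=\xi_{\Gamma_t},\qquad Z_t=\Lambda_{\Gamma_t}.
\end{equation}

\begin{proposition}\label{pr:lower}
Every weak control satisfies $\cJ(u)\ge r(\eta)-\eta\alpha$ for all $\eta\ge0$. If equality holds for some $\eta>0$, then $M/Z$ is a martingale, $\Gamma_T$ is optimal in \eqref{eq:stop}, and $\{Z_T>\eta\}\subset\{Y\in A\}\subset\{Z_T\ge\eta\}$ up to null sets.
\end{proposition}

\begin{proof}
It\^o's formula gives $\rd(1/Z)=-(Gu/Z)\rd V$, and then
\[
 \rd(M/Z)=Z^{-1}(\zeta-MGu)\,\rd V .
\]
Thus $M/Z$ is a nonnegative local martingale, and $\E[\one_A(Y)/Z_T]\le\alpha$. Using \eqref{eq:clock},
\begin{align*}
 \cJ(u)+\eta\alpha&\ge\E\bigl[c(\Gamma_T)+\one_{A^c}(Y)+\eta\one_A(Y)/Z_T\bigr]\\
 &\ge\E\bigl[c(\Gamma_T)+\min(1,\eta/Z_T)\bigr]\ge r(\eta).
\end{align*}
The remaining assertions are the equality cases of these three inequalities.
\end{proof}

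\subsection{From tests to controls}

Whatever the goal, $M$ runs continuously from $\alpha$ to $\{0,1\}$. In its own clock it is therefore a Brownian motion stopped on leaving $(0,1)$. We first show that it is enough to construct controls for this one process.

\begin{lemma}\label{le:transfer}
On some filtered space, let $\beta$ be a Brownian motion started at $\alpha$ and stopped at its exit time $\tau$ from $(0,1)$. Let $k$ be progressive with $\int_0^\tau k_s^2\rd s<\infty$ a.s. Then there is a filtered space, with measure $\Q$, carrying a Brownian motion $Y$ and a progressive process $u$ such that
\[
 \Bigl(\one_A(Y),\int_0^Tu\,\rd Y,\int_0^Tu^2\rd t\Bigr)
 \overset{\mathrm{law}}{=}
 \Bigl(\beta_\tau,\int_0^\tau k\,\rd\beta,\int_0^\tau k^2\rd s\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\kappa_s:=\int_0^{s\wedge\tau}k$, and let $\Pi(\beta,\rd\kappa)$ be the conditional law of this continuous process given $\beta$. Let $\phi$ be a bounded continuous functional. The process
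\[
 H_s:=\int\phi(\kappa_{\cdot\wedge s})\,\Pi(\beta,\rd\kappa)
\]
is continuous. Since $\beta$ is Markov in the given filtration, $H_s$ is a.s.\ a function of $\beta_{\cdot\wedge s}$.

On Wiener space write $M_t=\beta^Y_{\langle M\rangle_t}$, where the stopped DDS Brownian motion $\beta^Y$ has the law of $\beta$ and exit time $\langle M\rangle_T$. Define
\[
 \Q(\rd Y,\rd\kappa):=\W(\rd Y)\,\Pi(\beta^Y,\rd\kappa),
\]
and take the filtration generated by $Y_{\cdot\wedge t}$ and $\kappa_{\cdot\wedge\langle M\rangle_t}$. The conditional expectation of $\phi(\kappa_{\cdot\wedge\langle M\rangle_t})$ given the whole path of $Y$ is $H_{\langle M\rangle_t}$. Approximating $\langle M\rangle_t$ from below by rationals, we see that it is a function of $Y_{\cdot\wedge t}$. Hence the increments of $Y$ after $t$ are independent of the filtration at $t$, and $Y$ is a Brownian motion in its usual augmentation.

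Recover $k$ as the left derivative of $\kappa$, with value zero where this does not exist, and set $u_t:=k_{\langle M\rangle_t}\zeta_t$. Time change gives $\int u^2\rd t=\int k^2\rd s$ and $\int u\,\rd Y=\int k_{\langle M\rangle}\rd M=\int k\,\rd\beta^Y$. Finally, $(\beta^Y,\kappa)$ has the same law as $(\beta,\kappa)$.
\end{proof}

\begin{lemma}\label{le:realize}
Let $\sigma$ be a $\cG$-stopping time that is finite under $\sP$ and $\sQ$. Let $N=N_0+\int\nu\,\rd\xi$ take values in $[0,1]$ on $[0,\sigma]$, with $\E^\sQ[N_0]=\alpha$ and $\nu\ne0$ a.e.\ on $[0,\sigma]$. Then there is a weak control for which $\Gamma_T$ has the $\sP$-law of $\sigma$ and
\[
 \cJ(u)=\E^\sP[1-N_\sigma+c(\sigma)].
\]
Its measure is $\P=Z_T\cdot\Q$, where $Y$ is a Brownian motion under $\Q$.
\end{lemma}

\begin{proof}
We build $(\beta,k)$ in three stages. First run a Brownian motion from $\alpha$, with $k=0$, up to a Skorokhod embedding of the law of $N_0$ within $[0,1]$. Then draw $(U,\xi)$ from its $\sQ$-law conditional on the value of $N_0$ so obtained.

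Second, follow the DDS Brownian motion of $N$ up to $\langle N\rangle_\sigma$. Since $\nu\ne0$ a.e., the clock $\langle N\rangle$ is strictly increasing. If $\gamma(s)$ is its inverse, put $k_s:=1/\nu_{\gamma(s)}$ during this stage.

Third, continue with an independent Brownian motion and $k=0$ until $\beta$ leaves $(0,1)$. Altogether
\[
 \int_0^\tau k\,\rd\beta=\xi_\sigma,\qquad \int_0^\tau k^2\rd s=\sigma,\qquad \E[\beta_\tau\mid U,\xi]=N_\sigma .
\]
Apply Lemma~\ref{le:transfer}. We have $\E^\Q[Z_T]=\E^\sQ[\Lambda_\sigma]=\sP(\sigma<\infty)=1$ and $\rd Z=ZGu\,\rd Y$. By Girsanov's theorem, $\P:=Z_T\cdot\Q$ defines a weak control. Its cost is $\E^\sQ[\Lambda_\sigma(1-N_\sigma+c(\sigma))]$, as claimed.
\end{proof}

\begin{theorem}\label{th:value}
Under Assumption~\ref{as:basic},
\[
 v=v^{weak}=R(\alpha)=\max_{\eta\ge0}\{r(\eta)-\eta\alpha\}.
\]
The value is approached by admissible controls that are piecewise constant and take finitely many values.
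\end{theorem}

\begin{proof}
Proposition~\ref{pr:lower} and \eqref{eq:dual} give $v\ge v^{weak}\ge R(\alpha)$. Conversely, let $(\sigma,D)$ be a test of level $\alpha$ and finite risk, and write $N_\gamma:=\sQ(D\mid\cG_\gamma)=N_0+\int_0^\gamma\nu\,\rd\xi$. Fix $n$ and set
\[
 N^\varepsilon:=N+\varepsilon\int\one_{\{\nu=0\}}\rd\xi,\qquad
 \sigma^\varepsilon:=\sigma\wedge n\wedge\inf\{\gamma:N^\varepsilon_\gamma\in\{0,1\}\}.
\]
Lemma~\ref{le:realize} gives a weak control of bounded energy whose cost is at most $\E^\sP[1-N^\varepsilon_{\sigma^\varepsilon}+c(\sigma)]$.

As $\varepsilon\to0$, the error $\delta_\varepsilon:=\sup_{[0,n]}|N^\varepsilon-N|$ tends to zero in $L^2(\sQ)$. On $\{\sigma^\varepsilon<\sigma\wedge n\}$ we have
\[
 \E^\sQ\bigl[(N_{\sigma\wedge n}-N_{\sigma^\varepsilon})^2\mid\cG_{\sigma^\varepsilon}\bigr]
 \le N_{\sigma^\varepsilon}(1-N_{\sigma^\varepsilon})\le\delta_\varepsilon .
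\]
Thus $N^\varepsilon_{\sigma^\varepsilon}\to N_{\sigma\wedge n}$ in probability under $\sQ$, and also under $\sP$, which is equivalent to $\sQ$ on $\cG_n$. Moreover $N_{\sigma\wedge n}=\one_D$ on $\{\sigma\le n\}$, and $\sigma<\infty$ $\sP$-a.s. Letting $\varepsilon\to0$ and then $n\to\infty$, we find weak controls of bounded energy whose cost exceeds the risk of the test by arbitrarily little. Lemma~\ref{le:step} replaces them by admissible controls of the stated form.
\end{proof}

\begin{remark}
In particular, $v$ is the limit as $n\to\infty$ of the strong values with compact control sets $[-n,n]$.
\end{remark}

\section{Optimal controls in the weak formulation}\label{sec:weak}

To attain the value without perturbing the test, we need its martingale to be nondegenerate. We verify this under the following condition.

\begin{assumption}\label{as:prior}
In the case of a price, either the sign is known or $\mu$ is symmetric about zero. In the case of a budget, there is no further restriction.
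\end{assumption}

For an open set $C\subset\R^2$ let $\sigma_C:=\inf\{\gamma>0:(\xi_\gamma,\gamma)\notin C\}$. Let $\sQ_{z,\gamma}$ be the law of space-time Brownian motion started at $(z,\gamma)$.

\begin{proposition}\label{pr:test}
Under Assumptions~\ref{as:basic} and~\ref{as:prior}, $R(\alpha)$ is attained. Moreover, there are a maximizer $\eta>0$ in \eqref{eq:dual} and an open set $C$ with the following properties.
\begin{itemize}
\item[1)] The time $\sigma_C$ is finite under $\sP$ and $\sQ$, and $\Lambda_{\sigma_C}\neq\eta$ a.s.\ on $\{\sigma_C>0\}$. Every optimal stopping time in \eqref{eq:stop}, in any filtration in which $B$ is a Brownian motion, takes only the values $0$ and $\sigma_C$. It equals $\sigma_C$ if $(0,0)\in C$.
\item[2)] The function $h(z,\gamma):=\sQ_{z,\gamma}(F>\eta\text{ at the exit from }C)$ is smooth on $C$, with $0<h<1$ and $\partial_\gamma h+\frac12\partial_{zz}h=0$.
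\item[3)] If the sign is known, then $(0,0)\in C$ and $\partial_zh>0$ on $C$.
\item[4)] Otherwise, $C$ and $h$ are symmetric about a line $\{z=z_0\}$. The quotient $\partial_zh/(z-z_0)$ extends to a smooth positive function on $C$, and $h(z_0,\cdot)$ is nonincreasing.
\end{itemize}
\end{proposition}

\begin{proof}
The case of a price is treated in Appendix~\ref{app:stop}. Consider a budget. Since $F(\cdot,\bar\gamma)$ is strictly convex, $\Lambda_{\bar\gamma}$ has no atoms, and we can choose $\eta>0$ with $\sQ(\Lambda_{\bar\gamma}>\eta)=\alpha$. Then
\begin{equation}\label{eq:ab}
 \{z:F(z,\bar\gamma)<\eta\}=(a,b),\qquad -\infty\le a<b<\infty,
\end{equation}
and $a=-\infty$ exactly when the sign is known.

The process $1/\Lambda$ is a $\sP$-martingale. Given the past at any stopping time before $\bar\gamma$, the variable $\Lambda_{\bar\gamma}$ falls on either side of $\eta$ with positive probability. By the strict Jensen inequality, $\bar\gamma$ is the only optimal stopping time in \eqref{eq:stop}. The test $(\bar\gamma,\{\Lambda_{\bar\gamma}>\eta\})$ has risk $r(\eta)-\eta\alpha$, so it is optimal and $\eta$ is a maximizer. Take $C:=\{\gamma<\bar\gamma\}$. Then
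\begin{equation}\label{eq:h}
 h(z,\gamma)=\Phi\Bigl(\frac{a-z}{\sqrt{\bar\gamma-\gamma}}\Bigr)+\Phi\Bigl(\frac{z-b}{\sqrt{\bar\gamma-\gamma}}\Bigr),
\end{equation}
which gives 2) and 3). If $a$ is finite, put $z_0:=(a+b)/2$, $d:=(b-a)/2$ and $s:=\bar\gamma-\gamma$. Then $h(z_0,\gamma)=2\Phi(-d/\sqrt s)$ and
\[
 \partial_zh(z_0+x,\gamma)=\sqrt{\frac{2}{\pi s}}\;e^{-(x^2+d^2)/(2s)}\sinh\frac{xd}{s},
\]
which gives 4).
\end{proof}

We call $\{t:0<\Gamma_t<\Gamma_T\}$ the \emph{active period} of a control.

\begin{theorem}\label{th:feedback}
Under Assumptions~\ref{as:basic} and~\ref{as:prior}, an optimal weak control exists. Every optimal weak control satisfies, during its active period,
\begin{equation}\label{eq:feedback}
 (\Upsilon_t,\Gamma_t)\in C,\qquad M_t=h(\Upsilon_t,\Gamma_t),\qquad
 u_t\,\partial_zh(\Upsilon_t,\Gamma_t)=\zeta_t\quad\text{a.e.}
\end{equation}
If $(0,0)\in C$, this holds on all of $\{\Gamma_t<\Gamma_T\}$. Under a budget, $h$ is given by \eqref{eq:h}, and with $a,b$ from \eqref{eq:ab} the optimal probability of success is
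\begin{equation}\label{eq:power}
 1-v=\int\Bigl[\Phi\Bigl(\frac{a-\ell\bar\gamma}{\sqrt{\bar\gamma}}\Bigr)+\Phi\Bigl(\frac{\ell\bar\gamma-b}{\sqrt{\bar\gamma}}\Bigr)\Bigr]\mu(\rd\ell).
\end{equation}
\end{theorem}

\begin{proof}
Let $(\sigma,D)$ attain $R(\alpha)=r(\eta)-\eta\alpha$. Then $\sigma$ is optimal in \eqref{eq:stop}, so on $\{\sigma>0\}$ we have $\sigma=\sigma_C$ and $D=\{\Lambda_\sigma>\eta\}$. Therefore $N_\gamma:=\sQ(D\mid\cG_\gamma)$ equals $h(\xi_\gamma,\gamma)$ on $(0,\sigma)$. Its integrand $\partial_zh(\xi_\gamma,\gamma)$ is a.e.\ nonzero by 3) and 4). Lemma~\ref{le:realize} gives a weak control of cost $R(\alpha)$. Under a budget, $\sP(D)$ is the right-hand side of \eqref{eq:power}.

Now take any optimal weak control and apply Proposition~\ref{pr:lower}. On $\{\Gamma_T>0\}$ we have $\Gamma_T=\sigma_C$ and $\{Y\in A\}=\{\Lambda_{\sigma_C}>\eta\}$. The event $\{0<\Gamma_t<\Gamma_T\}=\{0<\Gamma_t<\sigma_C\}$ belongs to $\cF_t$. On this event, the strong Markov property of $\xi$ gives
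\[
 \E\bigl[\one_A(Y)/Z_T\mid\cG_{\Gamma_t}\bigr]=h(\Upsilon_t,\Gamma_t)/Z_t .
\]
Condition further on $\cF_t$. Since $M/Z$ is a martingale, we obtain $M_t=h(\Upsilon_t,\Gamma_t)$. Taking the covariation with $Y$ yields the last identity in \eqref{eq:feedback}. If $(0,0)\in C$, then $\Gamma_T=\sigma_C$ a.s., and the argument includes the times at which $\Gamma_t=0$.
\end{proof}

\begin{remark}
In case 4), the direction in which the motor is presumed to work is the sign of $\Upsilon-z_0$. This need not be the sign of the conditional mean $G(\Upsilon,\Gamma)$. For a budget and a prior on two points $\ell_-<0<\ell_+$, the zero of $G(\cdot,\gamma)$ moves with speed $(\ell_-+\ell_+)/2$, while $z_0$ is fixed.
\end{remark}

\section{Poles and existence in the strong formulation}\label{sec:strong}

We now specialize the goal.

\begin{definition}
An interval goal is a set $\{Y_T\in I\}$ or $\{Y_t\in I\text{ for all }t\le T\}$, where $I\ne\R$ is a nonempty open interval, containing $0$ in the second case.
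\end{definition}

Put $O:=\R$ in the first case and $O:=I$ in the second. As long as $M_t\in(0,1)$, we have $(t,Y_t)\in[0,T)\times O$ and
\[
 M_t=f(t,Y_t),\qquad \zeta_t=\partial_yf(t,Y_t),
\]
where $f$ is a smooth solution of the backward heat equation. If $I$ is a half-line, $\partial_yf$ never vanishes. If $I$ is bounded with midpoint $y_0$, reflection coupling and the strong maximum principle show that $\partial_yf$ vanishes only at $y_0$. In that case $f(\cdot,y_0)$ is strictly increasing.

\begin{theorem}\label{th:dichotomy}
Let Assumptions~\ref{as:basic} and~\ref{as:prior} hold, and let $A$ be an interval goal.
\begin{itemize}
\item[1)] If the sign is known, there is an optimal control in $\cA$. It is continuous until the time at which it is switched off.
\item[2)] Suppose the sign is unknown and $u=0$ is not optimal. The latter always holds under a budget, and holds for all small $\rho$ under a price. Let $u$ be any optimal weak control, and let $L$ be the local time of $\Upsilon$ at $z_0$. Almost surely, for every compact interval $J$ in the active period,
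\begin{equation}\label{eq:cubic}
 \lim_{n\to\infty}n^3\,\mathrm{Leb}\{t\in J:|u_t|>n\}
 =\frac23\int_J\frac{|\partial_yf(t,Y_t)|}{\partial_{zz}h(z_0,\Gamma_t)}\,\rd L_t .
\end{equation}
Consequently $\int_J|u_t|^p\rd t<\infty$ for $0<p<3$, while $\int_0^T|u_t|^3\rd t=\infty$ with positive probability.
\item[3)] Under the hypotheses of 2), no optimal weak control is adapted to $Y$. In particular, there is no optimal control in $\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1}: Known sign. Take the optimal weak control constructed through Lemma~\ref{le:realize}. By Theorem~\ref{th:feedback},
\[
 u_t=\partial_yf(t,Y_t)\big/\partial_zh(\Upsilon_t,\Gamma_t)
\]
until $(t,Y,\Upsilon,\Gamma)$ first leaves $[0,T)\times O\times C$, and $u=0$ afterwards. This feedback is smooth on that set. Pathwise uniqueness for $\rd\Upsilon=u\,\rd Y$, $\rd\Gamma=u^2\rd t$ therefore shows that $u$ is a nonanticipative functional of $Y$.

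Adjoin an independent variable $\lambda$ with law $\mu$, and give $\mu\otimes\Q$ the density $\exp(\lambda\Upsilon_T-\lambda^2\Gamma_T/2)$. For each value of $\lambda$ this density has $\Q$-mean at most one, and the $\mu$-average of these means is $\E^\Q[Z_T]=1$. Hence under the new measure $\lambda$ has law $\mu$, and $Y-\lambda\int u\,\rd t$ is a Brownian motion independent of $\lambda$. The law of $(Y,u)$ is its law under $\P$. By pathwise uniqueness for the closed-loop system for $(Y,\Upsilon,\Gamma)$, the control is also a nonanticipative functional of $\lambda$ and this Brownian motion. Applying that functional to the original pair $(\lambda,W)$ proves 1).

\emph{Step 2}: The tail law. Assume from now on that the sign is unknown. A Neyman--Pearson test with positive sample size has power larger than $\alpha$, which justifies the statement about $u=0$. During the active period, define
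\[
 g_t:=|\partial_yf(t,Y_t)|\,\frac{\Upsilon_t-z_0}{\partial_zh(\Upsilon_t,\Gamma_t)} .
\]
By Proposition~\ref{pr:test}, $g$ extends continuously to the times at which $\Upsilon_t=z_0$, where it equals the integrand in \eqref{eq:cubic}. By the occupation formula, $u=0$ a.e.\ on that set of times. Elsewhere $|u_t|=g_t/|\Upsilon_t-z_0|$ a.e.

By \eqref{eq:clock}, the local times $L^z_t$ of $\Upsilon$ are jointly continuous. Since $\rd t=u_t^{-2}\rd\langle\Upsilon\rangle_t$ on $\{u_t\neq0\}$, the occupation formula gives
\[
 n^3\,\mathrm{Leb}\{t\in J:|u_t|>n\}
 =\int_\R\int_J\frac{x^2}{g_t^2}\,\one_{\{|x|<g_t\}}\,\rd L_t^{z_0+x/n}\,\rd x .
\]
The integrand is at most one and vanishes for $|x|\ge\max_Jg$. The measures $\rd L^{z_0+x/n}$ converge weakly on $J$ to $\rd L$. For all but countably many $x$, the integrand is $\rd L$-a.e.\ continuous in $t$. Dominated convergence and integration in $x$ give \eqref{eq:cubic}.

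Among the active times with $\Upsilon_t=z_0$, \emph{at most one has $\partial_yf(t,Y_t)=0$}. Indeed, at such a time $f(t,y_0)=h(z_0,\Gamma_t)$, where the left side is strictly increasing in $t$ and the right side is nonincreasing. Since $\rd L$ has no atoms, the limit in \eqref{eq:cubic} is positive whenever $L$ increases on $J$. Such a $J$ exists with positive probability. Under a budget, $\xi$ visits $z_0$ during $(0,\bar\gamma)$ with positive probability. Under a price, $z_0=0=\xi_0$ and $\P(\Gamma_T>0)>0$. This proves 2).

\emph{Step 3}: Non-existence. For rational $q>0$ let $\theta_q:=\inf\{t:\Gamma_t\ge q,\ \Upsilon_t=z_0\}$. With positive probability these stopping times take infinitely many values in the active period. By Step 2, one of them, say $\theta$, is with positive probability active and such that $\partial_yf(\theta,Y_\theta)\ne0$. We work on this event, conditionally on $\cF_\theta$. The law of
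\[
 X_s:=\xi_{\Gamma_\theta+s}-z_0
\]
is then equivalent to Wiener measure on bounded time intervals.

Choose a closed box centered at $(\theta,Y_\theta,z_0,\Gamma_\theta)$ and contained in $\{\partial_yf\ne0\}\times C$. Let $\theta'$ be the time at which $(t,Y,\Upsilon,\Gamma)$ reaches its boundary. By \eqref{eq:feedback}, $u\ne0$ a.e.\ on $[\theta,\theta']$, so we may use $s=\Gamma_t-\Gamma_\theta$ as the time variable. In this clock, calendar time $\hat t$ and the state $\hat Y$ solve
\[
 \rd\hat Y_s=\pi_s\,\rd X_s,\qquad \rd\hat t_s=\pi_s^2\,\rd s,\qquad
 \pi_s=\frac{\partial_zh(z_0+X_s,\Gamma_\theta+s)}{\partial_yf(\hat t_s,\hat Y_s)} .
\]
The coefficients are Lipschitz on the box. Hence $(\theta',Y_{\cdot\wedge\theta'})$ is a measurable function of $X$. Since $\partial_zh(z_0+\cdot,\gamma)$ is odd, the equations and the box are unchanged when $X$ is replaced by $-X$. This function is therefore Wiener-a.e.\ even.

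If $u$ were adapted to $Y$, so would be $\Upsilon$ and $\Gamma$. The path of $X$ up to the exit would then be a function of $(\theta',Y_{\cdot\wedge\theta'})$, and thus an even function of $X$. It is also an odd function of $X$, so it would vanish. This is impossible, since the exit time is positive.
\end{proof}

\begin{remark}
Some restriction on the goal is necessary. For a symmetric prior, a budget and $A=\{|Y_T|>1\}$, the constant control $\sqrt{\bar\gamma/T}$ attains \eqref{eq:sym}. Here the zeros of $\zeta$ cancel those of $\partial_zh$. For priced energy and an asymmetric prior of unknown sign, Theorem~\ref{th:value} gives the value, but we have not determined the optimal controls.
\end{remark}

\section{Application to a robotics control problem}\label{sec:robot}

Give the robot of \cite[Section 6]{CKM} a battery of capacity $\bar\gamma$, and ask it to stay in a bounded interval around the center until time $T$. Let $\alpha$ be the probability that the wind alone leaves it there.

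If the motor is known to push forward, as under the uniform prior on $[0,1]$ used in \cite{CKM}, then \eqref{eq:power} and \eqref{eq:feedback} become
\[
 1-v=\int\Phi\bigl(\Phi^{-1}(\alpha)+\ell\sqrt{\bar\gamma}\bigr)\mu(\rd\ell),\qquad
 u_t=\sqrt{\bar\gamma-\Gamma_t}\;\partial_y\bigl[\Phi^{-1}\circ f\bigr](t,Y_t).
\]
The feedback does not involve the prior. It is optimal for every positive gain at once, so under this criterion knowing the size of the gain has no value.

If the motor may have been wired backwards and the prior is symmetric, then $-a=b=\sqrt{\bar\gamma}\,\Phi^{-1}(1-\alpha/2)$, and \eqref{eq:power} becomes \eqref{eq:sym}. Again a single feedback is optimal for all such priors, now in the weak formulation only. Apart from the smaller term in \eqref{eq:sym}, not knowing the sign has the same effect as halving $\alpha$. For $\lambda=\pm1$ with equal probabilities, $\bar\gamma=4$ and $\alpha=0.05$, the probabilities of success are as follows.
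\begin{center}
\begin{tabular}{lc}
no control & $0.05$\\
guess the sign and act as if it were known & $0.32$\\
optimal adaptive control & $0.52$\\
sign revealed in advance & $0.64$
\end{tabular}
\end{center}

Formula \eqref{eq:power} also applies to the sublevel sets of the quadratic state cost in \cite{CKM}. It gives, for each threshold, the largest probability with which that cost can be kept below the threshold on a given battery.

\appendix
\section{Appendix}

\subsection{Piecewise constant controls}

\begin{lemma}\label{le:step}
Let $u$ be a weak control with finite cost and bounded $\Gamma_T$, and let $\varepsilon>0$. There is a piecewise constant control in $\cA$, with finitely many values, whose cost is at most $\cJ(u)+\varepsilon$.
\end{lemma}

\begin{proof}
Let $\Gamma_T\le n$, where $n=\bar\gamma$ under a budget. Under $\Q:=Z_T^{-1}\cdot\P$ the process $Y$ is a Brownian motion, and
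\begin{equation}\label{eq:ref}
 \cJ(u)=\E^\Q\bigl[F(\Upsilon_T,\Gamma_T)\bigl(\one_{A^c}(Y)+c(\Gamma_T)\bigr)\bigr].
\end{equation}
Choose finitely valued predictable step processes $u^j\to u$ in $L^2(\Q\otimes\rd t)$, on grids so fine that each step uses energy at most $1/j$. Switch $u^j$ off from the first step that would take its energy above $n$. This removes energy at most $(\Gamma^j_T-n)^++1/j$, so the convergence persists. The densities $F(\Upsilon^j_T,\Gamma^j_T)$ now have second moments at most $e^{K^2n}$. Hence the right-hand side of \eqref{eq:ref} for $u^j$ converges to $\cJ(u)$.

Fix a large $j$. For each of the finitely many sequences of values with energy at most $n$, the integrand in \eqref{eq:ref} is a functional of $Y$ alone. Since $Y$ is a Brownian motion in the given filtration, backward induction over the grid shows that \eqref{eq:ref} is minimized by a rule that chooses each value as a Borel function of the past of $Y$. For this rule, \eqref{eq:state} can be solved step by step. The resulting control lies in $\cA$, and its cost is given by \eqref{eq:ref} by Girsanov's theorem.
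\end{proof}

\subsection{Proof of Proposition~\ref{pr:test} for priced energy}\label{app:stop}

We have $r(\eta)\le\eta$. As $\eta\downarrow0$, stopping times that are $\eta^2$-optimal in \eqref{eq:stop} thus tend to zero in mean, and Fatou's lemma gives $r(\eta)/\eta\to1$. Since $\alpha<1$, every maximizer $\eta$ in \eqref{eq:dual} is positive. Fix one.

Let $w(z,\gamma)$ be the value of \eqref{eq:stop} when the process starts at $(z,\gamma)$ and only further sampling is charged. It suffices to consider $\sigma$ with $\rho\E\sigma\le1$, and truncating such a time at $n$ raises the cost by at most $1/(\rho n)$. So $w$ is a uniform limit of finite-horizon values and is continuous. Put
\[
 S_0:=\{w=1\},\qquad S_1:=\{Fw=\eta\},\qquad C:=\R^2\setminus(S_0\cup S_1).
\]
Then $F\le\eta$ on $S_0$ and $F\ge\eta$ on $S_1$. We use the following standard facts \cite[Chapter I]{PS}. The first entry time of $S_0\cup S_1$ is optimal. Every optimal time stops in this set, and $w(\xi_\gamma,\gamma)+\rho\gamma$ is a martingale up to that time. By a change of measure,
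\begin{equation}\label{eq:Fw}
 (Fw)(z,\gamma)=\inf_{\sigma\text{ bounded}}\E^{\sQ_{z,\gamma}}\Bigl[\rho\int_0^\sigma\Lambda_s\rd s+\min(\Lambda_\sigma,\eta)\Bigr],
\end{equation}
where $\Lambda$ denotes $F$ evaluated along the process.

\emph{Step 1}: The set $C$. Let $\psi(x):=x\log(x/\Lambda_0)-x+\Lambda_0\ge0$. It\^o's formula and $|G|\le K$ give $\E^\sQ\psi(\Lambda_\sigma)\le\frac{K^2}2\E^\sQ\int_0^\sigma\Lambda_s\rd s$. The function
\[
 x\mapsto\min(x,\eta)+\frac{2\rho}{K^2}\psi(x)
\]
is at least $\eta$ if $\Lambda_0$ is large, and at least $x$ if $\Lambda_0$ is small. By \eqref{eq:Fw}, $F$ is therefore bounded above and away from zero on $C$.

The exit from $C$ occurs in finite time under $\sP$, by optimality. It also does under $\sQ$: if $\mu(\{0\})>0$ then $\sQ\ll\sP$, and otherwise $\Lambda\to0$ $\sQ$-a.s.

At a point with $F=\eta$ and $\partial_zF\ne0$, sampling for a short time $s$ gains an amount of order $\sqrt s$ and costs $\rho s$. Such a point lies in $C$. If the sign is known, $\partial_zF>0$ everywhere. If $\mu$ is symmetric, $\partial_zF$ vanishes only at $z=0$, and $F(0,\cdot)$ is strictly decreasing. Thus $\{F=\eta\}\setminus C$ has at most one point, which is a.s.\ not visited at a positive time.

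\emph{Step 2}: Monotonicity. Put $x:=z$ if the sign is known and $x:=|z|$ if $\mu$ is symmetric. In this coordinate the process is a one-dimensional diffusion, reflected at zero in the symmetric case. Its drift is $0$ under $\sQ$ and $G(x,\gamma)$ under $\sP$.

The function $F$ increases in $x$ and strictly decreases in $\gamma$. Moreover $\partial_\gamma G=-\frac12\operatorname{Cov}(\lambda,\lambda^2)\le0$, where the covariance is taken under the posterior at $(x,\gamma)$. In the symmetric case this holds because $\E[\lambda\mid|\lambda|]=|\lambda|\tanh(|\lambda|x)$ increases in $|\lambda|$.

We compare solutions driven by the same Brownian motion. Under $\sP$ this shows that $w$ is nonincreasing in $x$ and nondecreasing in $\gamma$. Under $\sQ$, by \eqref{eq:Fw}, it shows that $Fw$ has the opposite monotonicities. Hence
\[
 S_0=\{x\le a(\gamma)\},\qquad S_1=\{x\ge b(\gamma)\}
\]
for nondecreasing functions $a$ and $b$, where $a$ may take the value $-\infty$.

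\emph{Step 3}: Optimal stopping times. Let $(x,\gamma)\in S_0$ and $\gamma'>\gamma$. From $(x,\gamma')$, only immediate stopping is optimal. Indeed, any other rule of cost $1$ must end in $\{F>\eta\}$ with positive probability. By the comparison in Step 2, the same rule would cost strictly less than $1$ from $(x,\gamma)$, contradicting $w(x,\gamma)=1$. After visiting $(x,\gamma)$ the process returns to the level $x$ at arbitrarily close times. So an optimal time cannot exceed a visit to $S_0$.

Next, for rational $0<s<t$, the variables $\sup_{[s,t]}(\pm\xi-b)$ have no atoms. This is because under $\sQ$ the Gaussian variable $\xi_s$ is independent of the later increments. A path that meets $S_1$ during $[s,t]$ therefore a.s.\ satisfies $x>b$ at some time in $[s,t]$. Since $b$ is nondecreasing, slightly earlier it lies in the interior of $S_1$. There $w+\rho\gamma=\eta/\Lambda+\rho\gamma$ has drift $\rho>0$. So an optimal time cannot exceed a visit to $S_1$ at a positive time. Together with Step 1 this proves 1).

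\emph{Step 4}: Attainment. We use the compactness of randomized stopping times, as in \cite{BC}. Take tests of level $\alpha$ whose risks tend to $R(\alpha)$. Their mean sample sizes are bounded, so the $\sP$-laws of $(\xi,\sigma,\one_D)$ converge along a subsequence. For each $\gamma$ that is not an atom of the limiting $\sigma$, the increments of $B$ after $\gamma$ remain independent of $(\xi_{\cdot\wedge\gamma},\sigma\wedge\gamma,\one_D\one_{\{\sigma\le\gamma\}})$. Thus the limit is a test in a filtration in which $B$ is a Brownian motion.

By Fatou's lemma, its risk is at most $R(\alpha)$ and its level $\E[\one_D/\Lambda_\sigma]$ is at most $\alpha$. Risk plus $\eta$ times level is at least $r(\eta)=R(\alpha)+\eta\alpha$, so both bounds are equalities and $\sigma$ is optimal in \eqref{eq:stop}. By 1), the limit is an initial randomization between immediate decisions and $(\sigma_C,\{\Lambda_{\sigma_C}>\eta\})$. It is therefore a test in our sense, and it attains $R(\alpha)$.

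\emph{Step 5}: The function $h$. It is bounded and space-time harmonic on $C$, hence smooth. At a point with $h=0$, the optimal rule would have cost $w\ge1$. At a point with $h=1$, it would give $Fw\ge\eta$. Both are impossible on $C$, which proves 2).

By Step 2 and comparison, $h$ is nondecreasing in $x$ and nonincreasing in $\gamma$. In the symmetric case it is even in $z$. Let $C^+:=C$ if the sign is known and $C^+:=C\cap\{z>0\}$ otherwise. On $C^+$, the function $\partial_zh$ is nonnegative and space-time harmonic. Suppose it vanishes at some point. Then it vanishes along Brownian motion from that point, so $h$ stays constant until the exit from $C^+$. By Step 1, with positive probability this is an exit from $C$, at which the martingale $h$ tends to $0$ or $1$. This contradicts 2), so $\partial_zh>0$ on $C^+$. In the symmetric case, Hopf's boundary lemma for $\partial_zh$ gives $\partial_{zz}h(0,\gamma)>0$ whenever $(0,\gamma)\in C$. This proves 4) with $z_0=0$.

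It remains to show that $(0,0)\in C$ if the sign is known. Then $F$ is nondecreasing in the direction $(K/2,1)$, and by \eqref{eq:Fw} so is $Fw$. If $(0,0)\in S_1$, it follows that $\{\gamma\ge0,\ z\ge K\gamma/2\}\subset S_1$, so $\sigma_C=0$. If $(0,0)\in S_0$, then $\sigma_C=0$ by Step 2. In either case the optimal test of Step 4 decides immediately. Since its level lies in $(0,1)$, both decisions are optimal, which forces $F(0,0)=\eta$. By Step 1 this implies $(0,0)\in C$, a contradiction. \qed

\end{document}
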